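# A short convergence proof for Generalized PALM by one quadratic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models for data integration can lead to objectives in which a discontinuous penalty, such as the $\ell_0$ norm, is multiplied by a weight that depends on other unknowns. Wang, Fear, Berger, Lee, Oliver and Przytycka introduced the Generalized PALM algorithm (GPALM) for such objectives. Their convergence proof checks, one at a time, the conditions of an abstract theorem that it quotes.

This paper gives a short direct proof. If the weights are positive and locally Lipschitz, each iteration produces a quadratic lower bound for the whole objective. This one bound supplies a small subgradient, convergence of the objective values, and criticality of limit points. No subdifferential calculus or abstract convergence theorem is needed.

The iterates have finite length and converge to a critical point under three conditions that the original proof also uses: the proximal parameters are bounded and stay uniformly above their thresholds, the iterates have a limit point, and the objective has the Kurdyka–Łojasiewicz property there. Several of the other original assumptions turn out to be unnecessary.

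## 1 Introduction

Alternating minimization is a standard way to fit models with several groups of unknowns. In their work on gene regulatory networks, Wang et al. [1] were led to objectives of the form

$$\Psi(X,Y,Z)=H(X,Y)+F(Y,Z),\qquad F(Y,Z)=\sum_{i=1}^m p_i(Z)\,g_i(Y_i)+Q(Z). \tag{1}$$

Here $H$ is smooth, the weights $p_i$ are positive, and the $g_i$ may be discontinuous. The main theorem of [1], its Proposition 2, is that the iterates of GPALM form a Cauchy sequence converging to a critical point of $\Psi$.

Earlier work treated nonsmooth terms that each involve a single block. Attouch, Bolte, Redont and Soubeyran [2] proved convergence of proximal alternating minimization under the Kurdyka–Łojasiewicz (KL) property. PALM [3] obtains the same conclusion while linearizing the smooth coupling. Attouch, Bolte and Svaiter [4] isolated the underlying abstract theorem, whose hypotheses are sufficient decrease, a relative error bound, continuity along a subsequence, and the KL property. The proof in [1] follows this route.

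However, the coupling in (1) is itself nonsmooth, so subgradients of the separate blocks do not automatically form a subgradient of $\Psi$. General methods for nonsmooth couplings impose extra regularity. ASAP [5] assumes a splitting of the coupling term. Its extension eASAP [6] assumes blockwise restricted prox-regularity and an Aubin property of the partial subdifferentials. Such regularity is not available for all of (1): restricted prox-regularity already fails for $g_i(t)=-\min(|t|,1)$.

In this work we use the inequalities that define the steps in place of subdifferentials of the nonsmooth terms. After rescaling, these inequalities add up to a lower bound for $\Psi$ in all variables at once (Lemma 1). This is the source of the simplification. The decrease estimate is the usual one from [3], and the final summation is Łojasiewicz's length argument in the discrete form of [2, 4]. Both are proved here in full.

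## 2 GPALM Convergence - Proof Overview

Let $B^+=(X^+,Y^+,Z^+)$ be the result of one iteration, and let $B=(X,Y,Z)$ be a test point. The proof rests on the identity

$$
\begin{aligned}
\Psi(B)-\Psi(B^+)={}&\big[H(X,Y)-H(X^+,Y^+)\big]\\
&+\sum_i p_i(Z)\big[g_i(Y_i)-g_i(Y_i^+)\big]\\
&+\big[F(Y^+,Z)-F(Y^+,Z^+)\big].
\end{aligned}\tag{2}
$$

Taylor's formula controls the first bracket. The $Y_i$-step bounds the middle bracket from below, and the bound survives multiplication by $p_i(Z)>0$. The $Z$-step bounds the last bracket from below. Neither $g_i$ nor $F(Y^+,\cdot)$ is ever differentiated.

The outcome is a proximal subgradient inequality [7, Chapter 8] whose constant does not depend on the iteration, so we can pass to the limit in it. A similar limit appears in [6, Lemma 2.8], where the inequality is assumed block by block. Testing a proximal step against a limit point is a device found in [2, Proposition 6].

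## 3 Results

### 3.1 The problem and assumptions

We consider (1) with $X\in\mathbb R^n$, $Y\in\mathbb R^m$ and $Z\in\mathbb R^l$. Norms are Euclidean, and $\nabla_iH$ is the partial derivative with respect to $Y_i$.

**Assumption 1.**

1. *$H$ is $C^1$, and $\nabla H$ is Lipschitz on bounded sets. Each $\nabla_iH$ is Lipschitz in $Y_i$ when the other variables are fixed.*
2. *Each $p_i:\mathbb R^l\to(0,\infty)$ is Lipschitz on bounded sets.*
3. *The functions $g_i:\mathbb R\to\mathbb R$ and $Q:\mathbb R^l\to(-\infty,+\infty]$ are lower semicontinuous.*

In particular, $\Psi$ is lower semicontinuous. These conditions follow from Assumption 1 of [1]. We omit its upper bounds on the $g_i$, its Lipschitz condition on $Q$, its smoothness condition in $Z$, and its global Lipschitz condition in $X$.

### 3.2 Subgradients and the KL property

Suppose $\Psi(B)$ is finite. A vector $w$ is a *Fréchet subgradient*, written $w\in\hat\partial\Psi(B)$, if

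$$\Psi(B')\ge\Psi(B)+\langle w,B'-B\rangle-o(\|B'-B\|)\quad\text{as }B'\to B.$$

We call $B$ *critical* if $0\in\hat\partial\Psi(B)$. This implies criticality for the larger, limiting subdifferential.

**Definition 1.** *$\Psi$ has the KL property at a point $B^*$ of finite value if there are $\rho,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that*

$$\varphi'\big(\Psi(B)-\Psi(B^*)\big)\,\|w\|\ge1 \tag{3}$$

*whenever $\|B-B^*\|<\rho$, $\;0<\Psi(B)-\Psi(B^*)<\eta$ and $w\in\hat\partial\Psi(B)$.*

The usual definition requires (3) for all limiting subgradients, so it implies this one. A proper lower semicontinuous semi-algebraic function has the KL property at every point of finite value ([8]; see also the appendix of [3]). As in [1], this fact serves only to verify the KL hypothesis.

### 3.3 The algorithm

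The following is Algorithm 2 of [1], with its proximal maps written out.

**Algorithm 1 (GPALM).** Start from $B^0=(X^0,Y^0,Z^0)$ with $\Psi(B^0)<\infty$. For $k=0,1,\dots$, choose in order

$$
\begin{aligned}
X^{k+1}&\in\arg\min_X\Big\{H(X,Y^k)+\tfrac{\mu_X^k}{2}\|X-X^k\|^2\Big\},\\
Y_i^{k+1}&\in\arg\min_t\Big\{p_i(Z^k)g_i(t)+v_i^k\,t+\tfrac{\mu_i^k}{2}(t-Y_i^k)^2\Big\},\qquad i=1,\dots,m,\\
Z^{k+1}&\in\arg\min_Z\Big\{F(Y^{k+1},Z)+\tfrac{\mu_Z^k}{2}\|Z-Z^k\|^2\Big\},
\end{aligned}
$$

where $v_i^k=\nabla_iH(X^{k+1},Y_1^{k+1},\dots,Y_{i-1}^{k+1},Y_i^k,\dots,Y_m^k)$.

Any choice of minimizers is allowed. They exist when $H$ and $F$ are bounded below, as assumed in [1], because each subproblem is then lower semicontinuous and coercive.

Let $L_i^k$ be a Lipschitz constant of $\nabla_iH$ in $Y_i$, with the other variables fixed as in $v_i^k$.

**Assumption 2.** *There are $\delta,M>0$ such that, for all $k$ and $i$,*

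$$\mu_X^k,\ \mu_Z^k\in[\delta,M],\qquad L_i^k+\delta\le\mu_i^k\le M.$$

### 3.4 The convergence theorem

**Theorem 1.** *Under Assumptions 1 and 2, let $\{B^k\}$ be generated by Algorithm 1, and let $B^*$ be a limit point of this sequence.*

*(a) The values $\Psi(B^k)$ decrease to $\Psi(B^*)$, and there is $C>0$ such that*

$$\Psi(B)\ge\Psi(B^*)-C\|B-B^*\|^2\quad\text{whenever }\|B-B^*\|\le1.$$

*In particular, $B^*$ is critical.*

*(b) If $\Psi$ has the KL property at $B^*$, for example if $\Psi$ is semi-algebraic, then $\sum_k\|B^{k+1}-B^k\|<\infty$. Hence $\{B^k\}$ is a Cauchy sequence and converges to the critical point $B^*$.*

This contains Proposition 2 of [1], where three of the hypotheses enter during the proof. The parameter bounds are what make $\rho_1$ and $\rho_2$ constants in its Conditions (i) and (ii). A limit point is taken in Condition (iii), and semi-algebraicity is invoked in Condition (iv). Supplementary Material A shows that the proposition is false without the limit point, the bound $M$, or the uniform margin over $L_i^k$.

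Table 1 compares the two proofs.

**Table 1: What each part of the proof uses.**

| Task | Proof in [1], with its equation numbers | This proof |
|---|---|---|
| Decrease | Lemma quoted from PALM, (32)–(37) | The same estimate, proved directly |
| Small subgradient | Blockwise optimality conditions, a scaling rule, a bound on $\partial g_i$, and assembly of partial subgradients, (38)–(44) | Lemma 1 |
| Convergence of values | Separate subsequence argument, (45)–(52) | The limit of Lemma 1 |
| Criticality | Quoted abstract theorem | The same limit |
| Convergence of iterates | Quoted abstract theorem | One telescoping inequality |

Removing the bound on $\partial g_i$ also closes a gap, since the subdifferential of the $\ell_0$ norm at $0$ is the whole real line.

## 4 Proof Details

We first establish the lower bound and then derive the theorem from it. Put $d_k=\|B^k-B^{k-1}\|$.

### 4.1 The quadratic lower bound

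**Lemma 1.** *Under Assumptions 1 and 2, for every closed ball $K$ there is $C>0$ with the following property. Whenever $B^k,B^{k+1}\in K$, there is a vector $w^{k+1}$ with $\|w^{k+1}\|\le Cd_{k+1}$ such that*

$$\Psi(B)\ge\Psi(B^{k+1})+\langle w^{k+1},B-B^{k+1}\rangle-C\|B-B^{k+1}\|^2\quad\text{for all }B\in K. \tag{4}$$

*Proof.* We may assume $\Psi(B)<\infty$. Write $B^+=B^{k+1}$, $d=d_{k+1}$ and $s=\|B-B^+\|$. All points used below lie in a fixed compact box containing $K$. On this box, $\nabla H$ and the $p_i$ are bounded and Lipschitz, and the $p_i$ are bounded away from zero. The constants in $O(\cdot)$ depend only on these bounds, the box, $m$ and $M$, and never on $k$ or $B$.

If $u^+$ minimizes $\sigma(u)+\frac\mu2\|u-u^k\|^2$, then comparing $u^+$ with any $u$ and expanding the square gives

$$\sigma(u)-\sigma(u^+)\ge\mu\langle u^k-u^+,u-u^+\rangle-\tfrac\mu2\|u-u^+\|^2. \tag{5}$$

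Apply (5) to the $Y_i$-step and divide by $p_i(Z^k)$:

$$g_i(Y_i)-g_i(Y_i^+)\ge a_i(Y_i-Y_i^+)-O(s^2),\qquad a_i:=\frac{\mu_i^k(Y_i^k-Y_i^+)-v_i^k}{p_i(Z^k)}=O(1). \tag{6}$$

The three parts of (2) now satisfy

$$
\begin{aligned}
H(X,Y)-H(X^+,Y^+)&\ge\langle\nabla H(X^+,Y^+),(X-X^+,Y-Y^+)\rangle-O(s^2),\\
p_i(Z)\big[g_i(Y_i)-g_i(Y_i^+)\big]&\ge p_i(Z^+)\,a_i\,(Y_i-Y_i^+)-O(s^2),\\
F(Y^+,Z)-F(Y^+,Z^+)&\ge\mu_Z^k\langle Z^k-Z^+,Z-Z^+\rangle-O(s^2).
\end{aligned}
$$

The first line is Taylor's formula. The second is (6) multiplied by the positive number $p_i(Z)=p_i(Z^+)+O(s)$. The third is (5) for the $Z$-step.

Adding these inequalities gives (4), with a vector $w^{k+1}$ that does not depend on $B$. Its components are

$$
\begin{aligned}
w_X&=\nabla_XH(X^+,Y^+)=\nabla_XH(X^+,Y^k)+O(d)=\mu_X^k(X^k-X^+)+O(d),\\
w_i&=\nabla_iH(X^+,Y^+)+p_i(Z^+)a_i=v_i^k+p_i(Z^k)a_i+O(d)=\mu_i^k(Y_i^k-Y_i^+)+O(d),\\
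w_Z&=\mu_Z^k(Z^k-Z^+).
\end{aligned}
$$

The first line uses that the gradient of the smooth $X$-subproblem vanishes at $X^+$. Every component is $O(d)$, as required. ∎

### 4.2 Convergence analysis

*Proof of Theorem 1.*

**Decrease.** Compare each minimizer with the previous value of its variable. The $X$-step and the $Z$-step each lower $\Psi$ by at least $\delta/2$ times their squared length. A $Y_i$-step with increment $h$ changes $F$ by at most $-v_i^kh-\mu_i^kh^2/2$. It changes $H$ by at most $v_i^kh+L_i^kh^2/2$, by integration of $\nabla_iH$. It therefore lowers $\Psi$ by at least $\delta h^2/2$. Summing over the steps,

$$\Psi(B^k)-\Psi(B^{k+1})\ge\tfrac\delta2\,d_{k+1}^2. \tag{7}$$

**Part (a).** By (7) and lower semicontinuity, $\Psi(B^k)$ decreases to a limit $\bar\Psi\ge\Psi(B^*)>-\infty$. Hence $d_k\to0$. Let $K$ be the closed unit ball about $B^*$, and take $C$ from Lemma 1. Along a subsequence, both $B^k$ and $B^{k+1}$ tend to $B^*$, so (4) gives in the limit

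$$\Psi(B)\ge\bar\Psi-C\|B-B^*\|^2\quad\text{for all }B\in K.$$

Taking $B=B^*$ shows that $\bar\Psi=\Psi(B^*)$, and (a) follows.

**Part (b).** Take $\rho\le1$, $\eta$ and $\varphi$ from Definition 1. Put $r_k=\Psi(B^k)-\Psi(B^*)$ and $c=2C/\delta$. Consider only $k\ge1$ large enough that $r_k<\eta$, and define

$$E_k=d_k+c\,\varphi(r_k).$$

By (a), $E_k\to0$. Since $B^*$ is a limit point, some index $k=N$ satisfies

$$\|B^k-B^*\|+E_k<\rho. \tag{8}$$

Whenever (8) holds, $B^{k-1}$ and $B^k$ lie in the interior of $K$. Lemma 1 then gives $w^k\in\hat\partial\Psi(B^k)$ with $\|w^k\|\le Cd_k$. If $r_k>0$, then (3) yields $Cd_k\varphi'(r_k)\ge1$. By (7) and the concavity of $\varphi$,

$$d_{k+1}^2\le\tfrac2\delta(r_k-r_{k+1})\le c\,d_k\,\varphi'(r_k)(r_k-r_{k+1})\le d_k\cdot c\big(\varphi(r_k)-\varphi(r_{k+1})\big).$$

If $r_k=0$, both ends of this chain vanish by (7). In either case, the arithmetic–geometric mean inequality gives $2d_{k+1}\le d_k+c\varphi(r_k)-c\varphi(r_{k+1})$, that is,

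$$d_{k+1}\le E_k-E_{k+1}. \tag{9}$$

By (9) and the triangle inequality, (8) passes from $k$ to $k+1$. Thus (9) holds for all $k\ge N$, and $\sum_{k\ge N}d_{k+1}\le E_N<\infty$. ∎

## 5 Conclusions

Because the weights in (1) are positive and locally Lipschitz, the inequalities that define a GPALM iteration combine into one quadratic lower bound. This bound replaces the separate arguments for relative error, continuity and criticality. Under Assumption 2, a telescoping sum then proves convergence to any limit point at which the KL property holds.

The shorter proof also gives slightly more than [1]. The limit is Fréchet critical, and $Q$ need only be lower semicontinuous, so closed constraints on $Z$ are allowed.

## Supplementary Materials

## A Limit Points and Parameter Selection

The examples below are not part of the proof. They show that three conditions left implicit in [1] cannot be omitted. In each example $n=m=l=1$ and $B^0=(1,1,1)$, and the data are semi-algebraic and satisfy all of Assumption 1 of [1]. Unless stated otherwise, $\mu_X^k=\mu_Z^k=1$ and $\mu_1^k=3$. We always have $L_1^k=2$. Put $q(t)=t^2/(1+t^2)$.

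### A.1 A limit point need not exist

Take $H=Y^2-q(X)$ and $F=0$. Since $q$ is even, $X^k>0$ implies $X^{k+1}\ge0$, and then $X^{k+1}-X^k=q'(X^{k+1})\ge0$. A finite limit would be a zero of $q'$ in $[1,\infty)$, and there is none. Hence $X^k\to\infty$.

### A.2 The upper bound cannot be omitted

Take $H=X^2+Y^2$, $F=0$ and $\mu_X^k=2^{k+1}$. Then $X^{k+1}=X^k/(1+2^{-k})$, so $X^k$ has a positive limit. Every critical point, however, has $X=0$.

### A.3 The strict inequality $\mu_i^k>L_i^k$ is not enough

Take $H=(Y-1)^2+(2-Y)q(X)\ge0$, $p_1=1+q$ and $Q=q$. Let $g_1(0)=0$, $g_1(1)=1$, and $g_1=10$ elsewhere. Then

$$\Psi(X,0,Z)=1+2q(X)+q(Z),\qquad \Psi(X,1,Z)=1+q(X)+2q(Z),$$

and $\Psi\ge10$ for all other $Y$.

Set $\mu_1^k=2+\varepsilon_k$, where $\varepsilon_k=|q(X^{k+1})-q(Z^k)|$ if this is nonzero, and $\varepsilon_k=1$ otherwise. The $Y$-step minimizes $\Psi(X^{k+1},t,Z^k)+\varepsilon_k(t-Y^k)^2/2$, so it stays in $\{0,1\}$. It returns $0$ if $|X^{k+1}|<|Z^k|$, and $1$ if $|X^{k+1}|>|Z^k|$.

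The $X$- and $Z$-steps are proximal steps for $q$ or $2q$. By the first-order condition, such a step with parameter $\mu$ sends $t\in(0,1]$ to some $t^+\in(0,t)$ with

$$1+\frac1{2\mu}\le\frac t{t^+}\le1+\frac4\mu.$$

This ratio is at least $3/2$ for $\mu=1$ and at most $5/4$ for $\mu=16$.

Use $(\mu_X^k,\mu_Z^k)=(1,16)$ until $X^{k+1}<Z^k$, then $(16,1)$ until $X^{k+1}>Z^k$, and repeat. The ratio bounds show that every phase ends. The iterates are bounded, all parameters lie in $[1,16]$, and $\mu_1^k>L_1^k$ for every $k$. Nevertheless $Y^k$ takes each of the values $0$ and $1$ infinitely often.
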